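# Sharp Replay Thresholds for Black-Box Epsilon Greedy Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned policy produces the data on which it is retrained, while the predictor inside it usually has a guarantee only for independent data. Rawson and Balan assert that such a guarantee is enough for the Epsilon Greedy method to converge. We show that it is not. Every bounded predictor has a twin that agrees with it on i.i.d. data from every distribution, with overwhelming probability, and yet causes linear regret even when half of all steps explore. We then find how much of the log can safely be reused. Suppose that after $t$ steps the method trains on a random batch of about $t^\beta$ records. A well-specified i.i.d. guarantee suffices for $\beta<1/2$ and does not for $\beta>1/2$. An agnostic guarantee suffices for $\beta<2/3$ and does not for $\beta>2/3$. The positive results come from two finite de Finetti theorems for bandit logs, one of which holds beyond the birthday bound.

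## 1. Introduction and Related Work

Automated decision systems are retrained on records that their own decisions produced. The simplest such system is the Epsilon Greedy method, which usually plays the action with the best predicted reward and occasionally plays at random. Rawson & Balan (2021) bound its regret by inserting an i.i.d. error bound for neural networks (Györfi et al., 2002). Their Corollary 3.5 asserts convergence for any predictor with i.i.d. error $c\sqrt{\ln(n)/n}$ or better. However, their method trains on the whole log, which is not i.i.d. Other analyses rely on a particular predictor, such as least squares (Dann et al., 2022; Block et al., 2024), or train only on exploration steps (Langford & Zhang, 2007) or on the steps of one frozen policy (Simchi-Levi & Xu, 2022). The usual remedy in practice is experience replay, which trains on a random batch from the log (Lin, 1992). Theory often models this batch as i.i.d. (Fan et al., 2020) or assumes mixing (Halgryn et al., 2026). Particular predictors are known to lose optimality under covariate shift (Ma et al., 2023) and under adaptive insertion of correctly labeled points (Larsen et al., 2026). Subsampling is known to make an adaptive adversary oblivious at a polynomial cost (Blanc & Valiant, 2025).

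We will show that the black-box claim is false and find the batch sizes for which it can be repaired.

| Batch size $t^\beta$ | Is the batch close to an i.i.d. mixture? | Well-specified guarantee suffices | Agnostic guarantee suffices |
|---|---|---|---|
| $\beta<1/2$ | yes, with the true reward law | yes | yes |
| $1/2<\beta<2/3$ | yes, but rewards may be distorted | no | yes |
| $2/3<\beta\le1$ | not in general | no | no |

The general finite de Finetti theorem (Diaconis & Freedman, 1980) stops at $\sqrt t$ samples and does not preserve the reward law. Larger samples were known to be possible for finite alphabets (Stam, 1978) and for permuted independent variables with comparable laws (Han & Niles-Weed, 2024). Our records are continuous and dependent. The proofs borrow the conditioning argument of Raghavendra & Tan (2012) and Berta et al. (2024), the information measure of adaptive bias of Russo & Zou (2016), and the principle that a subsample reveals little about its population (Blanc, 2023).

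## 2. Algorithm

Algorithm 1 is Epsilon Greedy with a replay exponent $\beta\in(0,1]$. The case $\beta=1$ is the method of Rawson & Balan (2021). A *predictor* is a measurable map from finite multisets of state–reward pairs to functions with values in $[-2,2]$. It keeps no memory between calls. It may be told the time and the current exploration rate, in which case its guarantees must hold uniformly in both.

> **Algorithm 1: Epsilon Greedy with Replay**
>
> **Input:** predictors $\Phi_1,\dots,\Phi_K$; schedule $(\epsilon_t)$; rates $w_0=1$ and $w_t=t^{\beta-1}$
>
> **Output:** records $Z_t=(X_t,D_t,Y_t)$ of state, action and reward
>
> **Begin:** for $t=0,1,2,\dots$
>
> 1. Put each $s\le t$ into a fresh batch $B_t$ independently with probability $w_t$.
> 2. For each $j$, train $f_{j,t}=\Phi_j(\{(X_s,Y_s):s\in B_t,\ D_s=j\})$.
> 3. Observe $X_{t+1}$. With probability $\epsilon_{t+1}$ choose $D_{t+1}$ uniformly. Otherwise choose the least $j$ maximizing $f_{j,t}(X_{t+1})$.
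> 4. Receive $Y_{t+1}$.

## 3. Results

Distance between laws means total variation. An *i.i.d. mixture* is a law $\mathbb E[Q^{\otimes n}]$ with $Q$ random.

**Theorem 3.1** (Diaconis & Freedman, 1980). *Draw $n$ terms without replacement from a random sequence of length $t$. Their law is within $n(n-1)/(2t)$ of the i.i.d. mixture obtained by drawing with replacement.*

The states $X_t$ are i.i.d. with law $P$ on a Euclidean space, and there are $K\ge2$ actions. The reward of action $j$ at state $x$ has law $\nu_j(\cdot|x)$ on $[-1,1]$ and mean $\mu_j(x)$. We realize it as $Y_t=F(X_t,D_t,U_t)$ with i.i.d. uniform variables $U_t$. Every suboptimal action is worse than the best by at least $\delta>0$. The regret at step $t$ is $\Delta_t=\max_j\mu_j(X_t)-\mu_{D_t}(X_t)$.

We say that the method *converges* if $t^{-1}\sum_{s\le t}\Delta_s\to0$ almost surely. By the martingale strong law, this holds whenever the conditional expected regret tends to 0 almost surely.

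Let $0<\alpha\le1$. For a law $Q$ of pairs $(X,Y)$, consider the guarantee
$$
\mathbb E_{S\sim Q^{\otimes n}}\,\mathbb E_Q\big[(\Phi_j(S)(X)-Y)^2-(\mu_j(X)-Y)^2\big]\le c\,(n+1)^{-\alpha}\quad\text{for all }n\ge0. \tag{1}
$$

- $\Phi_j$ has *well-specified rate* $\alpha$ if (1) holds for every $Q$ under which $Y$ given $X$ has law $\nu_j$. The left side is then the mean squared error used by Rawson & Balan.
- $\Phi_j$ has *agnostic rate* $\alpha$ if (1) holds for every $Q$.

A law of records is *well-specified* if $Y$ given $(X,D)$ has law $\nu_D(\cdot|X)$.

For the negative results, fix $\eta>0$ and an integer $t_1$. Call a schedule *admissible* if $\epsilon_t\le1/2$ for all $t\ge t_1$. Every schedule $t^{-p}$ with $p>0$ is admissible for a suitable $t_1$. In Theorems 3.2 and 3.5 we take $K=2$ and $P$ uniform on $[0,1]$. Action 1 uses the twin $\Phi'$, and action 2 uses any predictor with values in $[-1,1]$.

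**Theorem 3.2.** *Let $\beta=1$. For every predictor $\Phi$ with values in $[-1,1]$ there are a predictor $\Phi'$ and an integer $n_0$ such that, for every law $Q$ and every $n>n_0$,*
$$
\mathbb P_{S\sim Q^{\otimes n}}\big(\Phi'(S)\ne\Phi(S)\big)\le e\sqrt n\,\exp(-n^{1/4}/50).
$$
*Yet for all reward laws and every admissible schedule, with probability at least $1-\eta$, action 1 is played at most $\sum_{s\le t}\epsilon_s+o(t)$ times in the first $t$ steps.*

So if $\epsilon_t\to0$, an action that is optimal at every state can be played a vanishing fraction of the time.

**Theorem 3.3.** *Draw $n$ records without replacement from $Z_1,\dots,Z_t$.*

*(a) Under any policy, their law is within*
$$
2n\sqrt{\ln(K)/t}
$$
*of an i.i.d. mixture of well-specified laws.*

*(b) Suppose that each action $D_{s+1}$ depends on the past only through the records in $B_s$, as in Algorithm 1. Then their law is within*
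$$
\frac{60\,n}{t}\sqrt{\frac{K\,t^\beta\ln(et)}{\beta}}
$$
*of an i.i.d. mixture.*

**Theorem 3.4.** *Let $\epsilon_t=t^{-p}$. Suppose that either*

*(a) every $\Phi_j$ has well-specified rate $\alpha$, and $d_t=t^{\beta-1/2}$; or*

*(b) every $\Phi_j$ has agnostic rate $\alpha$, and $d_t=t^{3\beta/2-1}\sqrt{\ln(et)}$.*

*Then, with $C$ depending only on $K$, $c$ and $\beta$,*
$$
\mathbb E\Delta_{t+1}\le 2t^{-p}+\frac{C}{\delta}\,t^p\big(t^{-\alpha\beta}+t^{(\beta-1)/2}+d_t\big).
$$

The proof is given in the appendix.

**Theorem 3.5.** *Let $\beta>1/2$, and let $\Phi$ be a predictor with values in $[-1,1]$. There are a predictor $\Phi'$ and constants $C,\kappa>0$ such that*
$$
\mathbb P_{S\sim Q^{\otimes n}}\big(\Phi'(S)\neq\Phi(S)\big)\le C\exp(-n^\kappa)\quad\text{for all }n, \tag{2}
$$
*and such that, for every admissible schedule, the whole action sequence coincides with a sequence of independent fair coin flips with probability at least $1-\eta$. These statements hold in the following generality.*

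*(a) If $1/2<\beta\le2/3$, then $Q$ is any law with $\mathbb E_Q[Y|X]$ constant, and the reward of action 1 is an independent fair sign.*

*(b) If $2/3<\beta\le1$, then $Q$ and the reward laws are arbitrary.*

The proof is given in Section 4.

**Lemma 3.6.** *Let $\tilde Z_1,\dots,\tilde Z_N$ be exchangeable, and suppose that $J=\mathrm{KL}(\mathcal L(\tilde Z_1,\dots,\tilde Z_N)\,\|\,\bar Q^{\otimes N})$ is finite for some law $\bar Q$. If $n\le N/2$, then the law of $\tilde Z_1,\dots,\tilde Z_n$ is within $2n\sqrt J/N$ of an i.i.d. mixture.*

*Proof of Lemma 3.6.* Let $Q_k$ be the conditional law of $\tilde Z_{k+1}$ given $\tilde Z_{\le k}$, and let $h_k=\mathbb E\,\mathrm{KL}(Q_k\|\bar Q)$. The chain rule gives $\sum_{k<N}h_k=J$. By exchangeability, $\mathbb E[Q_{k+i}\mid\tilde Z_{\le k}]=Q_k$, so
$$
h_{k+i}-h_k=\mathbb E\,\mathrm{KL}(Q_{k+i}\|Q_k)\ge0 .
$$
Hence $h_k\le J/(N-k)$, and
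$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde Z_{k+1},\dots,\tilde Z_{k+n}\mid\tilde Z_{\le k})\,\|\,Q_k^{\otimes n}\big)=\sum_{i<n}(h_{k+i}-h_k)\le n(h_{k+n}-h_k).
$$
Let $L=\lfloor N/(2n)\rfloor\ge N/(4n)$. By telescoping, some $k\in\{0,n,\dots,(L-1)n\}$ has $h_{k+n}-h_k\le h_{Ln}/L\le8nJ/N^2$. For this $k$ the divergence is at most $8n^2J/N^2$. Pinsker's inequality and exchangeability give the claim, with the mixture $\mathbb E[Q_k^{\otimes n}]$. ∎

*Proof of Theorem 3.2.* Define the cells $C_i=(1/(i+1),1/i]$ for $i\ge1$. Call a cell odd or even according to the number of training states in it. For a training set $S$ of size $n$, put $m=\lceil n^{1/4}\rceil$. The *alarm* rings if $n\le n_0$ or if at least $0.6m$ of the cells $C_1,\dots,C_m$ are odd. When it rings, $\Phi'(S)$ equals $-2$ on odd cells and $+2$ elsewhere. Otherwise $\Phi'(S)=\Phi(S)$.

In an i.i.d. sample of Poisson$(n)$ size, the cell counts are independent Poisson variables, and each is odd with probability less than $1/2$. By Hoeffding's inequality, at least $0.6m$ of the first $m$ are odd with probability at most $e^{-m/50}$. The sample size equals $n$ with probability at least $1/(e\sqrt n)$. This proves the first claim.

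Now consider the *ideal run*, in which the alarm is forced to ring at every step. The greedy action is 1 in an even cell and 2 in an odd cell, so it always leaves the cell odd. The events that step $s$ takes the greedy action have probabilities $1-\epsilon_s/2$. They are independent of each other and of the states.

Let $t\ge2t_1$ and $L=\lceil t^{1/4}\rceil$. Except with probability $L\exp(-t/(2L(L+1)))$, each of $C_1,\dots,C_L$ is visited during $(t/2,t]$. Given such states, the last visits to these cells are greedy independently, each with probability at least $3/4$. For $m\le L$, the probability that fewer than $0.6m$ of the first $m$ cells are odd is then at most $e^{-0.045m}$.

Suppose this happens for no $m\in[L^{1/4}/2,L]$. Then the log of action 1 has size $n\in[0.6L,t]$, so $\lceil n^{1/4}\rceil$ lies in that range and the alarm rings unforced. The exceptional probabilities are summable in $t$. Choose $n_0\ge2t_1$ so that their sum over $t>n_0$ is at most $\eta$. Then the real run equals the ideal run with probability at least $1-\eta$.

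In the ideal run, a greedy play of action 1 is either the first visit to its cell or follows a non-greedy visit to it. So the number of plays of action 1 is at most the number of visited cells plus twice the number of non-greedy steps. By the strong law, these two numbers are $o(t)$ and $\frac12\sum_{s\le t}\epsilon_s+o(t)$ almost surely. ∎

*Proof of Theorem 3.3(a).* We may assume that the bound is less than 1, so $n\le\min(\sqrt t,t/2)$. Condition on all the states and on the policy's own randomness. Then the $U_s$ are still i.i.d., and $D_s$ is a function of $U_{<s}$.

For a fixed index set $S$ of size $n$, independence of the $U_s$ and the chain rule give
$$
I(U_S;D_S)\le\sum_{s\in S}I(U_s;D_S,U_{S\setminus s}).
$$
Write $R=S\setminus\{s\}$. Since $D_s$ is a function of $U_{<s}$, the term for $s$ is at most
$$
I(U_s;D_R,U_R,U_{<s})=I(U_s;D_R\mid U_R,U_{<s}).
$$
For fixed $R$, the sum of the right side over all $s\notin R$ is $I(U_{R^c};D_R\mid U_R)\le(n-1)\ln K$. Averaging over $S$ therefore gives
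$$
\mathbb E_S\,I(U_S;D_S)\le\frac{n(n-1)\ln K}{t-n+1}\le\frac{2n^2\ln K}{t}.
$$

By Pinsker's inequality, recomputing the $n$ sampled rewards with fresh uniform variables changes the law of the sample by at most $n\sqrt{\ln(K)/t}$. Next, by Theorem 3.1, drawing the pairs $(X_s,D_s)$ with replacement changes it by at most $n^2/(2t)\le n\sqrt{\ln(K)/t}$. After both changes the records are i.i.d. given the log, with the well-specified law $t^{-1}\sum_s\delta_{(X_s,D_s)}\otimes\nu_{D_s}(\cdot|X_s)$. ∎

*Proof of Theorem 3.3(b).* We may assume $n\le t/8$. Put
$$
H=K\ln(et)\sum_{s=0}^{t-1}w_s\le 2Kt^\beta\ln(et)/\beta .
$$
Let $R$ contain each $s\le t$ with probability $1/2$, independently of everything else. We show that the records in $R$ nearly determine the policy, so that the other records have little dependence left.

*Step 1: estimating the policy from $R$.* Fix $s$, the records $Z_{<s}$, a state $x$ and an action $j$, and write $w=w_{s-1}$. Let $\pi(B)$ be the probability of action $j$ at $x$ when the batch is $B$. The conditional probability of that action is $p=p_s(j|x)=\mathbb E\pi(B)$.

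Suppose that $w\le1/2$. We can generate $B$ by keeping each element of $R\cap\{1,\dots,s-1\}$ with probability $2w$. Let $q=\mathbb E[\pi(B)\mid R]$, which uses only records in $R$. Expand $\pi$ in the orthonormal basis
$$
\prod_{i\in A}\frac{1_{i\in B}-w}{\sqrt{w(1-w)}},\qquad A\subseteq\{1,\dots,s-1\}.
$$
Conditioning on $R$ sends this basis function to $(w/(1-w))^{|A|/2}\prod_{i\in A}(2\cdot1_{i\in R}-1)$, and these products are also orthonormal. Hence
$$
\mathbb E(q-p)^2\le\frac{w}{1-w}\operatorname{Var}\pi(B)\le2wp. \tag{3}
$$

Put $u=q+1/t$ and $q_s(j|x)=u/(1+K/t)$. With the convention $0/0=0$,
$$
p\ln(p/u)-p+u\le4\ln(et)\,\frac{(p-q)^2}{p}+\frac2t. \tag{4}
$$
Indeed, if $u\ge p/2$, the left side is at most $(p-u)^2/u\le4(p-q)^2/p+2/t$. If $u<p/2$, it is at most $p\ln t$, and $p\le4(p-q)^2/p$.

The sum over $j$ of the left side of (4) is at least $\mathrm{KL}(p_s(\cdot|x)\|q_s(\cdot|x))$. So (3) gives
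$$
\mathbb E\,\mathrm{KL}(p_s(\cdot|x)\,\|\,q_s(\cdot|x))\le8Kw\ln(et)+2K/t .
$$
If $w>1/2$, take $q_s$ uniform, and the same bound holds.

*Step 2: a conditionally independent comparison.* Let $\mathbb M$ be the law of $R$ and the records when the actions are drawn from $q_s$ instead of $p_s$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb M)\le10H$.

Let $\Theta=(R,(Z_s)_{s\in R})$. Under $\mathbb M$ and given $\Theta$, the $N=t-|R|$ records outside $R$ are independent, with laws
$$
M_s=P(dx)\,q_s(j|x)\,\nu_j(dy|x).
$$
Let $\bar Q$ be the average of these $N$ laws.

*Step 3: forgetting the times.* List the records outside $R$ in uniformly random order as $\tilde Z_1,\dots,\tilde Z_N$. Condition on $\Theta$ and on the first $k$ of these records together with their times. Let $a_k$ and $m_k$ be the conditional laws of $\tilde Z_{k+1}$ under $\mathbb P$ and $\mathbb M$. The chain rule and data processing give
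$$
\mathbb E\sum_{k<N}\mathrm{KL}(a_k\|m_k)\le10H .
$$

The law $m_k$ is the average of $M_s$ over a uniformly random set of $N-k$ indices outside $R$. Numbers in $[0,1]$ have variance at most their mean, and sampling without replacement does not increase the variance of an average. Applying this to the numbers $q_s(j|x)$ gives
$$
\mathbb E[\chi^2(m_k\|\bar Q)\mid\Theta]\le K/(N-k).
$$
The Donsker–Varadhan inequality gives
$$
\mathrm{KL}(a_k\|\bar Q)=\mathrm{KL}(a_k\|m_k)+\int\ln\frac{dm_k}{d\bar Q}\,da_k\le2\,\mathrm{KL}(a_k\|m_k)+\ln\big(1+\chi^2(m_k\|\bar Q)\big).
$$
By convexity, dropping the times from the conditioning can only decrease the expectation of the left side. Thus $J=\mathrm{KL}(\mathcal L(\tilde Z_1,\dots,\tilde Z_N\mid\Theta)\,\|\,\bar Q^{\otimes N})$ satisfies
$$
\mathbb EJ\le20H+K\ln(et)\le21H .
$$

Except with probability $e^{-t/8}$, we have $N\ge t/4\ge2n$. Given any such $N$, the records $\tilde Z_1,\dots,\tilde Z_n$ are a uniform sample without replacement from the log. Applying Lemma 3.6 given $\Theta$ and averaging bounds the distance by
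$$
8n\sqrt{21H}/t+e^{-t/8}\le40n\sqrt H/t ,
$$
which implies the claim. ∎

**Corollary 3.7.** *Let $\beta^*=1/2$ for well-specified rates and $\beta^*=2/3$ for agnostic rates.*

1. *If $\beta<\beta^*$, then for every $\alpha$ and all sufficiently small $p>0$, Algorithm 1 with $\epsilon_t=t^{-p}$ converges on every problem and for all predictors with rate $\alpha$.*
2. *If $\beta>\beta^*$, then there are a problem with gap 1 and predictors with rate $\alpha=1$ such that, for every admissible schedule, the average regret tends to $1/2$ with probability at least $1-\eta$.*

*Proof of Corollary 3.7.* For part 1, Theorem 3.4 gives $\mathbb E\Delta_t=O(t^{-\gamma})$ for some $\gamma>0$. Then $\sum_t\Delta_t/t<\infty$ almost surely, and Kronecker's lemma gives convergence.

For part 2, let action 1 pay a fair sign and action 2 pay $-1$. Let $\Phi$ be the sample mean, with value 0 on the empty set. Both reward means are constant, so $\Phi$ satisfies (1) for every $Q$ with bound $2/(n+1)$. By (2), its twin has rate 1 of the required kind. Now apply Theorem 3.5, using part (b) for both kinds of rate when $\beta>2/3$. ∎

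**Remark 3.8.** Theorem 3.2 refutes Corollary 3.5 of Rawson & Balan (2021). Its twin uses neither the time nor the schedule. Both actions can even use the same twin: let them pay 1 and 0, and let the alarm also require that all training rewards equal 1. The failure is not caused by poor coverage, since it occurs when $\epsilon_t=1/2$ and both actions have probability at least $1/4$ at every state. The step that fails in the original argument is the application of an i.i.d. bound to the whole log. Training on exploration steps alone avoids that step.

## 4. Replay Examples

We now prove Theorem 3.5. Subsampling destroys the parity signal, and the twin sees only a small random part of the log at each step. It must therefore build its signal in the log gradually. In case (a) it amplifies small fluctuations of the reward noise into a pattern in the states that one batch can read. In case (b) it makes the log more evenly balanced than an i.i.d. sample could be.

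*Proof of Theorem 3.5.* Put $\kappa=(\beta-1/2)/10$ in case (a) and $\kappa=(3\beta/2-1)/10$ in case (b). For $T=2^k$, *epoch $k$* consists of the times $T\le t<2T$. Time 0 belongs to epoch 0. The parameters of epoch $k$ are
$$
b=T^\beta,\qquad\lambda=T^\kappa,\qquad m=\lceil b/\lambda^4\rceil,\qquad M=8\lambda^4,\qquad\tau=\lambda M^2\sqrt b .
$$
For large $T$ we have $m\le\min(b,2b/\lambda^4)$, $\lambda\le\sqrt{b/m}$ and $\lambda^2=o(\sqrt m)$.

Split the binary digits of $x$ into countably many infinite groups. Use three groups for each epoch to define a cell $c(x)\in\{1,\dots,m\}$, a sign $\sigma(x)\in\{\pm1\}$ and a threshold $\theta(x)\in[-1,1]$. Under $P$ these features are uniform and independent, within and across epochs.

For a set $S$ of pairs, let $n_i(S)$ be the number of its pairs in cell $i$. Let $V_i(S)$ be the sum of their signs and $N_i(S)$ the sum of their rewards. Define $W_i$ and a gain $g$ by
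$$
\text{(a)}\quad W_i=V_i+N_i,\quad(1+g)^T=\sqrt{T/b};\qquad\qquad\text{(b)}\quad W_i=V_i,\quad g=-1/T .
$$

**The twin.** At a time $t$ in epoch $k$, let $\psi_i$ be $2mg\,W_i(S)/w_t$ clipped to $[-1/2,1/2]$. To *steer* means to predict $+2$ where
$$
(1-\epsilon_{t+1})\,\theta(x)\le\sigma(x)\,\psi_{c(x)},
$$
and $-2$ elsewhere.

The *alarm of epoch $k$* rings on $S$ if $n_i(S)\le M$ for all $i$ and
$$
\text{(a)}\quad\Big|\sum_iN_i(S)\Big|\le\frac\tau M\ \text{ and }\ \sum_iV_i(S)N_i(S)\ge3\tau;
\qquad
\text{(b)}\quad\sum_i\big(V_i(S)^2-n_i(S)\big)\le-\tau .
$$
Let $t_0$ be a large power of 2. For $t<t_0$ the twin steers if $|S|\le t_0$. For $t\ge t_0$ it steers if the alarm of the *previous* epoch rings. In all other cases it returns $\Phi(S)$.

**Step 1: the alarm is silent on i.i.d. data.** In case (b), condition on the cells of the sample points, with all $n_i\le M$. The signs are then independent, and identically distributed within each cell. So the terms $V_i^2-n_i$ are independent, have nonnegative means, and lie in intervals of length $M^2$. By Hoeffding's inequality the alarm has probability at most $e^{-2\lambda^2}$.

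In case (a), condition on the states, with all $n_i\le M$. Let $\mu$ be the constant mean and put $N_i'=N_i-\mu n_i$. Except with probability $3e^{-\lambda^2/2}$, Hoeffding's inequality gives
$$
\Big|\sum_i N_i'\Big|<\tau/M\qquad\text{and}\qquad\sum_i V_iN_i'<\tau .
$$
If also $|\sum_i N_i|\le\tau/M$, then $n|\mu|\le2\tau/M$, and so $\sum_i V_iN_i<\tau+Mn|\mu|\le3\tau$. The alarm is silent.

In both cases the alarm can ring only if $n\le mM\le16T$, which implies $\lambda\ge(n/16)^\kappa$. This proves (2) uniformly in time, with $C$ depending on $t_0$.

**Step 2: the ideal run.** Consider the run in which the twin always steers. By the symmetry of $\sigma$ and $\theta$, action 1 has conditional probability $1/2$ at every step. So the actions are independent fair coin flips.

Fix a large $k$ and use the features of epoch $k$ from now on. Call a quantity *negligible* if it is $O(\exp(-T^{\gamma}))$ for some $\gamma>0$, with constants depending only on $\beta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

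We will show that w.o.p. the alarm of epoch $k$ rings on the training set of action 1 at every time $2T\le t<4T$. The exceptional probabilities are summable in $k$. For large $t_0$, the real run then equals the ideal run with probability at least $1-\eta$, which proves the theorem.

Write $n_i(t),V_i(t),N_i(t),W_i(t)$ for the statistics of the whole log of action 1 at time $t$. Given the first $t$ records,
$$
\mathbb P\big(D_{t+1}=1,\ c(X_{t+1})=i,\ \sigma(X_{t+1})=\pm1\big)=\frac{1\pm\bar\psi_i}{4m}. \tag{5}
$$
In epoch $k$, $\bar\psi_i$ is the mean of $\psi_i$ over the batch. At other times $\bar\psi_i=0$, because steering then uses other digits of the new state.

Put $g_t=g$ in epoch $k$ and $g_t=0$ otherwise, and let $A_t=\prod_{s<t}(1+g_s)$. Then $1/4\le A_t\le\sqrt{T/b}$ and $|g|\le\ln(T)/T$.

**Step 3: the dynamics stay linear.** Call a time $t$ *regular* if, for all $i$,
$$
n_i(t)\le4T/m,\qquad|W_i(t)|\le\lambda A_t\sqrt{T/m},
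$$
and, in case (a), also $|N_i(t)|\le\lambda\sqrt{T/m}$.

Let $t\in[T,4T)$ be regular, and let $S$ be the training set drawn at that time. We have $b/(4T)\le w_t\le b/T$. Thus $n_i(S)$ has mean at most $M/2$, while $W_i(S)$ has mean of size at most $\lambda\sqrt{b/m}$ and variance at most $16b/m$. Bernstein's inequality gives, w.o.p.,
$$
n_i(S)\le M\quad\text{and}\quad|W_i(S)|\le2\lambda\sqrt{b/m}\qquad\text{for all }i. \tag{6}
$$
On this event the quantity that is clipped to form $\psi_i$ is $O(\lambda\ln T\sqrt{m/b})=o(1)$, so no clipping occurs. It is always bounded by a polynomial in $T$. By (5), at every regular time $t<4T$,
$$
\mathbb E[V_i(t+1)-V_i(t)\mid Z_{\le t}]=g_tW_i(t)+\text{a negligible error}. \tag{7}
$$

Stop all processes at the first irregular time. By (5) and (7), the processes $W_i(t)/A_t$ and $n_i(t)-t/(2m)$, and in case (a) $N_i(t)$, are martingales up to a negligible drift. Their martingale increments are $O(1)$, with conditional variances $O(1/m)$.

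We use Freedman's inequality (Freedman, 1975). A martingale that starts at 0, with increments bounded by $a$ and total conditional variance at most $v$, ever exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2v+2au/3))$. Take $u=\frac12\lambda\sqrt{T/m}$. It follows that w.o.p. every time $t\le4T$ is regular.

**Step 4: the log acquires a signal.** By Azuma's inequality, a martingale with increments $O(\lambda\sqrt{T/m})$ stays within $\lambda^2T/\sqrt m=o(T)$ of its start for $4T$ steps, w.o.p.

*Case (a).* Let $L(t)=\sum_iW_i(t)N_i(t)$. A play of action 1 with cell $c$, sign $\sigma$ and reward $Y$ changes $L$ by
$$
(\sigma+Y)N_c+W_cY+\sigma Y+1 .
$$
The reward is an independent fair sign. By (7), the conditional mean of $L(t+1)$ is $(1+g_t)L(t)+1/2$, up to a negligible error. So
$$
\frac{L(t)}{A_t}-\sum_{s=1}^t\frac1{2A_s}
$$
is a martingale of the above kind, up to a negligible drift. Since $A_s=1$ for $s\le T$, w.o.p. we have $L(t)\ge\sqrt{T/b}\,(T/2-o(T))$ for $2T\le t<4T$.

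By regularity, $\sum_iN_i(t)^2\le\lambda^2T$. Also $\lambda^2=o(\sqrt{T/b})$, because $\beta\le2/3$. Therefore
$$
\sum_iV_i(t)N_i(t)\ge\frac T3\sqrt{T/b}\qquad(2T\le t<4T). \tag{8}
$$
Azuma's inequality also shows that w.o.p. the sums of $Y_s$ and of $\sigma(X_s)Y_s$ over the log of action 1 stay within $\lambda\sqrt T$ of 0.

*Case (b).* Let $\Gamma(t)=\sum_i(V_i(t)^2-n_i(t))$. A play of action 1 changes it by $2\sigma V_c$. By (7), w.o.p.,
$$
\Gamma(t)=-G(t)+o(T),\qquad\text{where}\quad G(t)=\frac2T\sum_{T\le s<\min(t,2T)}\ \sum_iV_i(s)^2 .
$$
The function $G$ is nondecreasing. Also $\sum_in_i(t)=t/2+o(T)$ w.o.p.

Suppose that $G(2T)\le T/4$. Then $\sum_iV_i(s)^2=\Gamma(s)+\sum_in_i(s)\ge T/4-o(T)$ throughout epoch $k$. This forces $G(2T)\ge T/2-o(T)$, a contradiction. Therefore
$$
\Gamma(t)\le-T/5\qquad(2T\le t<4T). \tag{9}
$$

**Step 5: each batch detects the signal.** Fix $t\in[2T,4T)$ and a regular log satisfying the conclusions of Step 4. The parts of $S$ in different cells are independent. In each alarm statistic, replace the term of cell $i$ by 0 when $n_i(S)>M$. By (6), this changes the statistic with negligible probability and its mean by a negligible amount.

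The terms of the quadratic statistics are now bounded by $M^2$, and those of $\sum_iN_i(S)$ by $M$. By Hoeffding's inequality, w.o.p. the quadratic statistics lie within $\tau$ of their means, and $\sum_iN_i(S)$ lies within $\tau/(2M)$ of its mean. It remains to compute the means.

In case (a), the mean of $\sum_iN_i(S)$ has size at most $\lambda\sqrt b\le\tau/(4M)$. By (8),
$$
\mathbb E\sum_iV_i(S)N_i(S)=w_t^2\sum_iV_i(t)N_i(t)+w_t(1-w_t)\sum_{s\le t:\,D_s=1}\sigma(X_s)Y_s\ \ge\ \frac{b^{3/2}}{48\sqrt T}-\tau .
$$
Since $b/\sqrt T=\lambda^{10}$ and $\tau=64\lambda^9\sqrt b$, the leading term is a constant multiple of $\lambda\tau$.

In case (b), the statistic is a sum over pairs of distinct records. By (9), its mean is
$$
w_t^2\,\Gamma(t)\le-\frac{b^2}{80T}.
$$
Since $b^{3/2}/T=\lambda^{10}$, this is a negative constant multiple of $\lambda\tau$.

As $\lambda\to\infty$, the alarm rings w.o.p. in both cases. A union bound over $t\in[2T,4T)$ completes the proof. ∎

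The ideal runs are policies covered by Theorem 3.3, and the alarms distinguish their batches from the corresponding i.i.d. mixtures. So the exponents $1/2$ and $2/3$ are sharp for that theorem as well.

## 5. Summary

We have determined, up to the boundary exponents, how large a replay batch can be before an i.i.d. guarantee stops implying convergence of Epsilon Greedy. Theorem 3.2 shows that such a guarantee does not suffice when the whole log is used. Corollary 3.7 places the critical batch size at $t^{1/2}$ for well-specified guarantees and at $t^{2/3}$ for agnostic ones. Our twins are built to fail, so they do not show that a particular training procedure fails. They show that a convergence proof above these sizes must use more about the predictor than its i.i.d. guarantee. We have not decided the cases $\beta=\beta^*$, and we do not claim that the regret rates in Theorem 3.4 are optimal.

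## References

Berta, M., Gavalakis, L., and Kontoyiannis, I. A third information-theoretic approach to finite de Finetti theorems. *ISIT*, 2024.

Blanc, G. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

Blanc, G. and Valiant, G. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

Block, A., Rakhlin, A., and Shetty, A. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.

Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

Diaconis, P. and Freedman, D. Finite exchangeable sequences. *Annals of Probability*, 8:745–764, 1980.

Fan, J., Wang, Z., Xie, Y., and Yang, Z. A theoretical analysis of deep Q-learning. *L4DC*, 2020.

Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

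Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Halgryn, L., Langer, S., Meylahn, J. M., and Hahn, E. M. Beyond the independence assumption: Finite-sample guarantees for deep Q-learning under τ-mixing. arXiv:2605.06373, 2026.

Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv preprint, 2024.

Langford, J. and Zhang, T. The epoch-greedy algorithm for contextual multi-armed bandits. *NeurIPS*, 2007.

Larsen, K. G., Pabbaraju, C., and Shetty, A. Learning with monotone adversarial corruptions. arXiv preprint, 2026.

Lin, L.-J. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 8:293–321, 1992.

Ma, C., Pathak, R., and Wainwright, M. J. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51, 2023.

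Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Rawson, M. and Balan, R. Convergence guarantees for Deep Epsilon Greedy policy learning. arXiv:2112.03376, 2021.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47, 2022.

Stam, A. J. Distance between sampling with and without replacement. *Statistica Neerlandica*, 32:81–91, 1978.

## Appendix

*Proof of Theorem 3.4.* Fix $j$ and $t$, and write $\hat f=f_{j,t}$ and $b=t^\beta=\mathbb E|B_t|$. For a record $z=(x,d,y)$, put
$$
\ell_f(z)=1_{d=j}\big[(f(x)-y)^2-(\mu_j(x)-y)^2\big],
$$
so that $|\ell_f|\le9$. We bound the held-out excess loss
$$
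E_j=\frac1t\,\mathbb E\sum_{s\le t,\ s\notin B_t}\ell_{\hat f}(Z_s)
$$
from both sides.

*Upper bound.* Given $|B_t|=n<t$, the batch together with one random record outside it is a sample of $n+1$ records without replacement.

Suppose instead that these records were i.i.d. with a law $Q$, well-specified in case (a), and let $q=Q(D=j)$. The training set would then have a Binomial$(n,q)$ size $N$. Given its size, it would be i.i.d. from the same law as a test record with $D=j$. For $q>0$ we have $\mathbb E(N+1)^{-1}\le1/((n+1)q)$. So (1) and Jensen's inequality bound the expected excess loss by
$$
q\,c\,((n+1)q)^{-\alpha}\le c\,(n+1)^{-\alpha}.
$$
For $q=0$ the loss is 0.

The same bound holds for mixtures. Passing to the true law adds at most 18 times the distance in Theorem 3.3, which is linear in $n+1$. Averaging over $n$ gives
$$
E_j\le c\,b^{-\alpha}+Cd_t. \tag{10}
$$

*Lower bound.* Condition on $B_t$ and on $(X_s,U_s)_{s\in B_t}$. Then $\hat f$ is one of at most $2^{|B_t|}$ fixed functions, determined by which $s\in B_t$ have $D_s=j$. For each such function $f$ and each $s\notin B_t$, the conditional mean of $\ell_f(Z_s)$ given the past is at least $(\epsilon_s/K)\|f-\mu_j\|_{L^2(P)}^2$.

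The deviations from these conditional means are bounded martingale differences. By the Azuma–Hoeffding moment bound, the largest shortfall among the $2^{|B_t|}$ sums has expectation at most $C\sqrt{t|B_t|}$. Also
$$
\sum_{s\le t,\ s\notin B_t}\epsilon_s\ge t^{1-p}-|B_t|\qquad\text{and}\qquad\|\hat f-\mu_j\|_{L^2(P)}^2\le9 .
$$
Hence
$$
E_j\ge\frac{t^{-p}}K\,\mathbb E\|\hat f-\mu_j\|_{L^2(P)}^2-C\sqrt{b/t}. \tag{11}
$$

*Regret.* Suppose that the greedy action $j$ is suboptimal at $x$ by an amount $\Delta\ge\delta$, and let $*$ be an optimal action there. Then
$$
\Delta\le|f_{j,t}(x)-\mu_j(x)|+|f_{*,t}(x)-\mu_*(x)|,
$$
and so $\Delta\le\Delta^2/\delta\le(2/\delta)\sum_i(f_{i,t}(x)-\mu_i(x))^2$. An exploration step costs at most 2. Therefore
$$
\mathbb E\Delta_{t+1}\le2t^{-p}+\frac2\delta\sum_{j=1}^K\mathbb E\|f_{j,t}-\mu_j\|_{L^2(P)}^2 .
$$
Combining this with (10) and (11) proves the theorem. ∎
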